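\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\def\qed{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\title{\LARGE \bf A Short Analysis of the Wardi--Egerstedt Algorithm\\
for Mode Scheduling in Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper concerns the mode-scheduling algorithm of Wardi and Egerstedt, whose
Armijo step size is the Lebesgue measure of the set of times where the mode is
changed. We give short proofs of its two main properties: sufficient descent,
uniformly over all schedules, and convergence of the optimality function to zero
along a subsequence. Both follow from one Lipschitz estimate, with no
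second-order expansion and no induction over intervals. As in the original
analysis, the data are smooth, the trajectories are uniformly bounded, the Armijo
constant is below the threshold constant, and the trial schedules are assumed to
exist. Locally Lipschitz first derivatives suffice, and any finite number of
modes is allowed. The proof also shows that the optimality function comes within
$\epsilon$ of zero in $O(\epsilon^{-2})$ iterations. An example shows that
uniform sufficient descent can fail without the bound on the trajectories.
\end{abstract}

\section{Introduction}
Consider a switched system of the form
\begin{equation}\label{state}
\dot{x}\ =\ f(x,v),\qquad x(0)=x_{0},
\end{equation}
whose state $x$ lies in $R^n$ and whose mode $v$ is drawn from a finite set $V$.
A schedule assigns a mode to each time in a horizon $[0,T]$, with finitely many
switches. The scheduling problem asks for a schedule that minimizes
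\begin{equation}\label{cost}
J\ :=\ \int_{0}^{T}L(x)dt
\end{equation}
for a given running cost $L$.

Many algorithms for this problem use the {\it insertion gradient}
\cite{EWA}, the rate at which $J$ changes when a mode is inserted for a short
time. The method of \cite{AWEV} inserts one mode and then re-optimizes the
switching times, while that of \cite{CM} moves along the insertion gradient and
projects the result onto the set of schedules. A relaxation approach is developed
in \cite{VGBS}.

Our subject is the algorithm of Wardi and Egerstedt
\cite{WE}.\footnote{See also the later journal article \cite{WEH}. Our
comparisons and references to numbered results concern the text of \cite{WE}
only.} It changes the mode on a set of times where the insertion gradient is
within a fixed factor of its infimum $D_{\sigma}$ for the current schedule
$\sigma$, and it selects the measure of that set by the Armijo rule. The main
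result of \cite{WE} has two parts. First, every step of measure at most
$c|D_{\sigma}|$ passes the Armijo test, with $c>0$ independent of the schedule
(Proposition 2 there). Second, every infinite sequence of iterates satisfies
$\limsup_{k}D_{\sigma_{k}}=0$ (Corollary 3 there).

The proof of the first part in \cite{WE} bounds the second derivative of the cost
with respect to the length of one insertion, and applies a finite-dimensional
Armijo estimate. It then cuts the modified set into short intervals and controls
their interaction by a recursion. Another route to that part is the classical
expansion of the cost increment as an integral of Hamiltonian differences plus a
quadratic remainder \cite{Roz,MP}; see \cite{Wac} for a recent Armijo analysis of
this kind for an elliptic problem. Descent does not by itself give the second
part, since $|D_{\sigma}|$ can be large while the set available for modification
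is tiny. For this reason \cite{WE} also uses the Lipschitz dependence of the state
and costate on the schedule. Either route thus rests on two uniform estimates, a
second-order bound and a Lipschitz bound.

We show that the Lipschitz bound suffices for both parts. Let the new schedule
overwrite the old one continuously, from left to right. At each instant this
operation is a mode insertion, so the rate of change of the cost is an insertion
gradient by definition. The Lipschitz bound compares it with the insertion
gradient of the old schedule, and sufficient descent follows. The same bound gives
a linear recursive inequality for $|D_{\sigma_{k}}|$. Summing it proves
convergence, together with the estimate
$\min_{k<N}|D_{\sigma_{k}}|=O(N^{-1/2})$, which is not in \cite{WE}. These results
hold under the conditions used in the original proofs: smooth data, uniformly
bounded trajectories, existence of the trial schedules, and an Armijo constant
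$\alpha$ smaller than the threshold constant $\eta$.

The ingredients have precedents. Overwriting one control by another is the device
behind the exact increment formulas of Pogodaev and Staritsyn \cite{PS}, and it is
explicit in \cite[Sec.~III]{CPSA}, where it serves to design methods without a
step size. It is also a continuous form of the left-to-right recursion in
\cite{WE}. The observation that a short full step contracts $|D_{\sigma}|$ comes
from the proof of Corollary 3 in \cite{WE}, and the treatment of rejected steps is
standard \cite{Pol}. Our contribution is the reduction of the whole analysis to
one elementary lemma, and the resulting iteration bound.

Section II formulates the problem and recalls the insertion gradient. Section III
states the algorithm and gives the proofs. Section IV examines the boundedness
assumption through an example, and Section V offers concluding remarks.

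\section{Problem Formulation and Established Results}
Let $\Sigma$ be the set of right-continuous functions
$\sigma:[0,T)\rightarrow V$ with finitely many jumps; these are the admissible
schedules. We write $x_{\sigma}$ and $J(\sigma)$ for the trajectory and the cost
obtained with $v=\sigma(t)$. With $\mu$ denoting Lebesgue measure, the distance
between two schedules is
\[
\delta(\sigma,\rho)\ :=\ \mu\{t:\sigma(t)\neq\rho(t)\}.
\]
The following assumption is in force everywhere except in Section IV.
\begin{assumption}\label{ass}
There is a compact set $X\subset R^n$ with two properties. (i). For every
$\sigma\in\Sigma$, the trajectory $x_{\sigma}$ exists on $[0,T]$ and remains in
$X$. (ii). On an open neighborhood of $X$, the functions $L$ and $f(\cdot,w)$,
$w\in V$, have locally Lipschitz first derivatives.
\end{assumption}

Part (ii) is weaker than the $C^2$ smoothness used in \cite{WE}. Part (i) holds,
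for instance, if $f$ is smooth on $R^n$ and grows at most linearly. The uniform
bound in (i) is not listed in Assumption 1 of \cite{WE}, but it is invoked at the
start of the proof of Lemma 1 there. Section IV shows that the sufficient-descent
result is false without it.

The costate $p_{\sigma}$ is the solution of
\begin{equation}\label{costate}
\dot{p}=-\frac{\partial f}{\partial x}(x_{\sigma},\sigma)^{\top}p
-\nabla L(x_{\sigma}),\qquad p(T)=0,
\end{equation}
and we denote the mode-dependent part of the Hamiltonian by
\[
H_{\sigma}(s,w)\ :=\ p_{\sigma}(s)^{\top}f(x_{\sigma}(s),w).
\]
Given $s\in[0,T)$ and $w\in V$, assign the mode $w$ to the interval
$[s,s+\gamma)$ and leave $\sigma$ unchanged elsewhere. The insertion gradient
$D_{\sigma,s,w}$ is the right derivative of the resulting cost at $\gamma=0$. It
is given by the classical needle-variation formula \cite{PBGM,EWA}.
\begin{proposition}\label{needle}
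For all $\sigma\in\Sigma$, $s\in[0,T)$, and $w\in V$, the insertion gradient
exists, and
\begin{equation}\label{grad}
D_{\sigma,s,w}\ =\ H_{\sigma}(s,w)-H_{\sigma}(s,\sigma(s)).
\end{equation}
\end{proposition}

This formula concerns one insertion into one schedule and asserts no uniformity.
It is taken as known in \cite{WE}; for completeness, the appendix contains its
usual proof.

Set
\[
D_{\sigma,s}:=\min_{w\in V}D_{\sigma,s,w},\qquad
D_{\sigma}:=\inf_{s\in[0,T)}D_{\sigma,s}.
\]
Both quantities are non-positive, and $D_{\sigma}=0$ is the first-order optimality
condition. By (\ref{grad}), $D_{\sigma,s}$ is right-continuous in $s$. Hence
$|D_{\sigma}|$ is also the {\it essential} supremum of $|D_{\sigma,s}|$.

\section{The Algorithm and Its Analysis}
Fix constants $0<\alpha<\eta<1$ and $0<\beta<1$, as in Proposition 2 of
\cite{WE}. For a schedule with $D_{\sigma}<0$, let
\[
S_{\sigma,\eta}\ :=\ \{s\in[0,T):D_{\sigma,s}\leq\eta D_{\sigma}\}.
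\]
This set has positive measure, by right-continuity. We call
$\sigma^{\lambda}\in\Sigma$ a {\it trial schedule of size} $\lambda$ if the set
\[
S(\lambda)\ :=\ \{s:\sigma^{\lambda}(s)\neq\sigma(s)\}
\]
is a subset of $S_{\sigma,\eta}$ of measure $\lambda$, and $\sigma^{\lambda}(s)$
minimizes $H_{\sigma}(s,\cdot)$ for every $s\in S(\lambda)$. With two modes, this
just means flipping the mode on a finite union of half-open intervals in
$S_{\sigma,\eta}$ of total length $\lambda$. The Armijo test is the inequality
\begin{equation}\label{armijo}
J(\sigma^{\lambda})-J(\sigma)\ \leq\ \alpha\lambda D_{\sigma}.
\end{equation}

As in \cite{WE}, the algorithm presupposes that a trial schedule exists for every
$\lambda\in[0,\mu(S_{\sigma,\eta})]$. The choice among them is arbitrary.
\begin{algorithm}[Wardi and Egerstedt]\label{alg}
{\it Step 0:} Choose $\sigma_{0}\in\Sigma$ and let $k=0$.\\
{\it Step 1:} Terminate if $D_{\sigma_{k}}=0$.\\
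{\it Step 2:} Try the sizes $\lambda=\beta^{j}\mu(S_{\sigma_{k},\eta})$,
$j=0,1,\ldots$, until the trial schedule $\sigma_{k}^{\lambda}$ passes the test
(\ref{armijo}) with $\sigma=\sigma_{k}$. Call the accepted size $\lambda_{k}$.\\
{\it Step 3:} Let $\sigma_{k+1}:=\sigma_{k}^{\lambda_{k}}$, increase $k$ by one,
and return to Step 1.
\end{algorithm}

The analysis needs only the following standard estimate.
\begin{lemma}\label{lip}
There is $K>0$ such that, for all $\sigma,\rho\in\Sigma$, $s\in[0,T]$, and
$w\in V$,
\begin{align*}
|H_{\sigma}(s,w)-H_{\rho}(s,w)|\ &\leq\ K\delta(\sigma,\rho),\\
|J(\sigma)-J(\rho)|\ &\leq\ K\delta(\sigma,\rho).
\end{align*}
\end{lemma}
\begin{proof}
Equation (\ref{costate}) is linear with uniformly bounded coefficients, so all
costates remain in one closed ball $P$. Let $M$ be both a bound and a Lipschitz
constant on $X\times P$ for the right-hand sides of (\ref{state}) and
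(\ref{costate}), in every mode. Put $\xi:=x_{\sigma}-x_{\rho}$ and
$\pi:=p_{\sigma}-p_{\rho}$, and let $\chi$ be the indicator function of
$\{\sigma\neq\rho\}$. Away from the switching times,
\begin{align*}
\|\dot{\xi}\|&\leq M\|\xi\|+2M\chi, & \xi(0)&=0,\\
\|\dot{\pi}\|&\leq M\|\pi\|+M\|\xi\|+2M\chi, & \pi(T)&=0.
\end{align*}
Gronwall's inequality, applied forward and then backward in time, gives
\begin{align}
\|\xi\|_{\infty}\ &\leq\ 2Me^{MT}\delta(\sigma,\rho),\label{gronwall}\\
\|\pi\|_{\infty}\ &\leq\ Me^{MT}\big(T\|\xi\|_{\infty}
+2\delta(\sigma,\rho)\big).\nonumber
\end{align}
The lemma follows because $p^{\top}f(x,w)$ and $L(x)$ are Lipschitz on
$X\times P$.
\end{proof}

Sufficient descent is now obtained by integrating insertion gradients.
\begin{proposition}\label{descent}
Let Assumption \ref{ass} hold, let $0<\alpha<\eta<1$, and put
$c:=(\eta-\alpha)/(2K)$. For every $\sigma\in\Sigma$ with $D_{\sigma}<0$, every
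trial schedule of size $\lambda\leq c|D_{\sigma}|$ satisfies (\ref{armijo}).
\end{proposition}
\begin{proof}
Let $\rho_{t}\in\Sigma$ agree with $\sigma^{\lambda}$ on $[0,t)$ and with $\sigma$
on $[t,T)$. Then $\rho_{0}=\sigma$ and $\rho_{T}=\sigma^{\lambda}$, and
$J(\rho_{t})$ is Lipschitz in $t$ by Lemma \ref{lip}. For $t<T$ and small
$\gamma>0$, the schedule $\rho_{t+\gamma}$ is $\rho_{t}$ with the mode
$\sigma^{\lambda}(t)$ inserted on $[t,t+\gamma)$. So the right derivative of
$J(\rho_{t})$ is $D_{\rho_{t},t,\sigma^{\lambda}(t)}$, which vanishes for
$t\notin S(\lambda)$. Therefore
\begin{equation}\label{sweep}
J(\sigma^{\lambda})-J(\sigma)\ =\
\int_{S(\lambda)}D_{\rho_{t},t,\sigma^{\lambda}(t)}\,dt.
\end{equation}
Since $\rho_{t}(t)=\sigma(t)$ and $\delta(\rho_{t},\sigma)\leq\lambda$, Equation
(\ref{grad}) and Lemma \ref{lip} bound the integrand by
\[
D_{\sigma,t,\sigma^{\lambda}(t)}+2K\lambda\ \leq\
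\eta D_{\sigma}+(\eta-\alpha)|D_{\sigma}|\ =\ \alpha D_{\sigma}.
\]
As $\mu(S(\lambda))=\lambda$, this proves (\ref{armijo}).
\end{proof}

In particular, Step 2 ends after finitely many trials. A second application of
Lemma \ref{lip} yields convergence.
\begin{corollary}\label{conv}
Let Assumption \ref{ass} hold, and let $0<\alpha<\eta<1$ and $0<\beta<1$. There is
$B>0$ such that every infinite sequence $\{\sigma_{k}\}$ computed by Algorithm
\ref{alg} satisfies
\begin{equation}\label{rate}
\min_{m\leq k<m+N}|D_{\sigma_{k}}|\ \leq\ \sqrt{B/N}
\end{equation}
for all $m\geq0$ and $N\geq1$. Consequently,
$\limsup_{k\rightarrow\infty}D_{\sigma_{k}}=0$.
\end{corollary}
\begin{proof}
Write $d_{k}:=|D_{\sigma_{k}}|$. By (\ref{grad}) and Lemma \ref{lip},
$|D_{\sigma_{k+1},s}|\leq e_{k}(s)+2K\lambda_{k}$, where
\[
e_{k}(s)\ :=\ H_{\sigma_{k}}(s,\sigma_{k+1}(s))
-\min_{w\in V}H_{\sigma_{k}}(s,w).
\]
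This term is zero where the mode was changed, and equals $|D_{\sigma_{k},s}|$
elsewhere. If the first trial was accepted, the mode was changed on almost all of
$S_{\sigma_{k},\eta}$, so $e_{k}\leq\eta d_{k}$ almost everywhere. Otherwise the
size $\lambda_{k}/\beta$ was rejected, so
$e_{k}\leq d_{k}<\lambda_{k}/(\beta c)$ by Proposition \ref{descent}. In both
cases, with $C:=2K+1/(\beta c)$,
\begin{equation}\label{rec}
d_{k+1}\ \leq\ \eta d_{k}+C\lambda_{k}.
\end{equation}

Summing (\ref{rec}) over $m\leq k<m+N$ gives
$(1-\eta)\sum d_{k}\leq d_{m}+C\sum\lambda_{k}$. Multiply by the smallest of
these $d_{k}$, call it $\epsilon$, and use (\ref{armijo}):
\begin{align*}
(1-\eta)N\epsilon^{2}\ &\leq\ d_{m}^{2}+C\sum\lambda_{k}d_{k}\\
&\leq\ d_{m}^{2}+\frac{C}{\alpha}\big(J(\sigma_{m})-J(\sigma_{m+N})\big).
\end{align*}
Both $D_{\sigma}$ and $J(\sigma)$ are bounded on $\Sigma$, since $X\times P$ is
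compact. This proves (\ref{rate}), and letting $N\rightarrow\infty$ for each $m$
gives the last assertion.
\end{proof}

Proposition \ref{descent} and Corollary \ref{conv} contain Proposition 2 and
Corollary 3 of \cite{WE}. Their constants do not depend on the initial schedule,
the number of switches, or the choice of trial schedules.

The alternative optimality function $D_{\sigma}\mu(S_{\sigma,\eta})$ mentioned in
\cite{WE} is handled by the same two cases. The product
$d_{k}\mu(S_{\sigma_{k},\eta})$ equals $\lambda_{k}d_{k}$ if the first trial is
accepted, and otherwise it is at most
$Td_{k}\leq T\sqrt{\lambda_{k}d_{k}/(\beta c)}$. Since
$\sum_{k}\lambda_{k}d_{k}<\infty$ by (\ref{armijo}), it tends to zero along the
entire sequence.

\section{Example}
The double-tank system of \cite{WE} satisfies Assumption \ref{ass} with
$X=[1,4]^{2}$. The following example, which plays no role in the proofs above,
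explains why the assumption includes a uniform bound. Its data are $C^2$ and all
of its trajectories exist on the entire horizon, yet the conclusion of
Proposition \ref{descent} fails for every $c>0$.

Let $V=\{0,1\}$, $T=2$, and $a(\theta):=\max\{\theta-1,0\}^{3}$. The state
$(\theta,y_{1},y_{2},z)$ starts at $(0,4,4,0)$ and obeys
\[
\dot{\theta}=1,\quad \dot{y}_{1}=vy_{2}^{2},\quad
\dot{y}_{2}=(1-v)y_{1}^{2},\quad \dot{z}=v\,a(\theta).
\]
The running cost is $L=y_{1}z^{2}-z$. In either mode one of $y_{1},y_{2}$ is
constant and the other grows linearly, so no admissible trajectory blows up. If
one of them is at least $b$, then $2/b$ time units in the appropriate mode raise
the other to at least $2b$. Doing this for $b=4,8,16,\ldots$, finitely many times,
takes less than one time unit. Hence for every $A>0$ there is a schedule
$\sigma_{A}$ with $y_{1}\geq A$ and $v=0$ on $[1,2)$.

Along $\sigma_{A}$ we have $z\equiv0$ and $J=0$. The $y$-components of the costate
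vanish and its $z$-component is $s-2$, so
\[
D_{\sigma_{A},s}\ =\ -(2-s)a(s).
\]
Thus $D_{\sigma_{A}}<0$ and the interval $S_{\sigma_{A},\eta}\subset(1,2)$ do not
depend on $A$. Flip the mode on a fixed subinterval of length $\lambda>0$, however
small. The resulting function $z$ is independent of $A$, vanishes on $[0,1]$, and
is not identically zero. The new cost is at least
$A\int_{0}^{2}z^{2}dt-\int_{0}^{2}z\,dt$, which is positive for large $A$. So
(\ref{armijo}) fails.

\section{Conclusions}
Under Assumption \ref{ass} and with $\alpha<\eta$, the sufficient descent and the
convergence of the Wardi--Egerstedt algorithm both follow from the Lipschitz
dependence of the Hamiltonian on the schedule. Descent comes from the identity
(\ref{sweep}), and convergence, with an $O(\epsilon^{-2})$ iteration bound, comes
from the inequality (\ref{rec}). Like the results of \cite{WE}, these concern a
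first-order optimality condition and presume that the sets $S_{\sigma,\eta}$ are
computed exactly.

\section{Appendix}
We recall the standard derivation of the insertion gradient.

{\it Proof of Proposition \ref{needle}.} Write $x:=x_{\sigma}$, $p:=p_{\sigma}$,
and $F:=\frac{\partial f}{\partial x}(x,\sigma)$. Let $x^{\gamma}$ be the
trajectory after the insertion, and let $\zeta$ solve $\dot{\zeta}=F\zeta$ on
$[s,T]$ with
\[
\zeta(s)\ =\ f(x(s),w)-f(x(s),\sigma(s)).
\]
By (\ref{gronwall}), whose proof does not use (\ref{grad}),
$x^{\gamma}-x=O(\gamma)$ uniformly. The function $r:=x^{\gamma}-x-\gamma\zeta$
satisfies $r(s+\gamma)=o(\gamma)$, because $\sigma$ is constant just to the right
of $s$. It also satisfies $\dot{r}=Fr+o(\gamma)$ uniformly on $[s+\gamma,T]$,
where the two schedules agree. By Gronwall's inequality, $r=o(\gamma)$ uniformly
on that interval. The interval $[s,s+\gamma)$ contributes $O(\gamma^{2})$ to the
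change in cost, and hence
\[
D_{\sigma,s,w}\ =\ \int_{s}^{T}\nabla L(x)^{\top}\zeta\,dt.
\]
By (\ref{costate}), the integrand is $-\frac{d}{dt}(p^{\top}\zeta)$ and $p(T)=0$.
The integral therefore equals $p(s)^{\top}\zeta(s)$, which is (\ref{grad}).\qed

\end{document}
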